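\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tsa}[1]{\mathrm{H}_{#1}^{\mathrm{Tsa}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Quantum Sample Generation: Optimal Bounds\\ and the Cost of Garbage Removal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measuring the output of a purified quantum oracle for a distribution $P$ on $[n]$ gives one sample per query. We show that one can do much better. Generating $k$ independent samples to total variation error $\delta$ has query complexity
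$\Theta\bigl(\min\{k,\sqrt{k(n+\log(1/\delta))}\}\bigr)$,
with no dependence on the size of the purifying register. In particular, any procedure that uses $S$ samples can be run with $O(\sqrt{nS})$ queries. If the $q$-Tsallis entropy of $P$ is at most $h$, where $0<q<1$ and $h\geq1$, the same tight bound holds with $n$ replaced by $\min\{n,hk^q\}$. We further show that $k$ copies of the garbage-free state $\sum_i\sqrt{p_i}\ket{i}$ cost $\widetilde\Theta(\sqrt{nk}/\varepsilon)$ queries at trace distance $\varepsilon$. Consequently, garbage increases the query complexity of any task by a factor of at most $O(\sqrt n\log^2n)$. For Tsallis entropy of order $1/2$, it increases it by a factor of $\Omega(\sqrt n)$.
\end{abstract}

\section{Introduction}

Statistical procedures are usually designed for independent samples from an unknown distribution $P=(p_1,\ldots,p_n)$. Quantum algorithms instead query a unitary that prepares a purification of $P$, and their speedups are usually obtained one task at a time. A well-studied example is the estimation of the $q$-Tsallis entropy
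\[
\Tsa{q}(P)=\frac{F_q(P)-1}{1-q},\qquad F_q(P)=\sum_{i=1}^np_i^q .
\]

In their work on this problem, Gao, Xiong, and Li~\cite[Theorem~4.1]{GXL26} gave a two-stage procedure that, for $T\geq\sqrt n$, makes $\widetilde O(\sqrt n\,T)$ queries and returns a vector $r$ with
\begin{equation}\label{eq:gxl}
|r_i-p_i|=O\!\left(\frac{\sqrt{p_i}}{T}+\frac1{T^2}\right),
\qquad
\sum_{i=1}^n\frac{(p_i-r_i)^2}{r_i}=O\!\left(\frac n{T^2}\right).
\end{equation}
These are the errors one expects from a histogram of $k=T^2$ samples. Thus $\widetilde O(\sqrt{nk})$ queries reproduce the \emph{accuracy} of such a histogram.

Reproducing its \emph{law} is a stronger requirement. Many estimators, including the minimax estimators of $F_q$~\cite{JVHW15}, cancel their bias by using the exact distribution of the counts, about which Eq.~\eqref{eq:gxl} says nothing. Drawing fresh samples from $r$ does not help either. For $k$ of them to pass as samples from $P$, the squared Hellinger error must be $O(1/k)$ rather than $O(n/k)$. This raises the cost to $\widetilde O(n\sqrt k)$, which is worse than direct sampling until $k$ exceeds $n^2$. We therefore ask:
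\begin{center}
\emph{How many quantum queries does it take to generate the $k$ samples themselves?}
\end{center}
We determine the answer up to a constant factor. We then show that almost the same number of queries produces coherent samples with no purifying register attached.

\subsection{Main results}

The distribution is given by a unitary $U_P$ with
\begin{equation}\label{eq:oracle}
U_P\ket0_G\ket0_I=\sum_{i=1}^n\sqrt{p_i}\ket{\phi_i}_G\ket i_I .
\end{equation}
The unit vectors $\ket{\phi_i}$, called the \emph{garbage}, are unknown, and $G$ may have any finite dimension. A query is one use of $U_P$ or $U_P^\dagger$, possibly controlled. We always take $n\geq2$ and $k\geq1$. An algorithm \emph{generates $k$ samples with error $\delta$} if, for every such oracle, the law of its output is within total variation distance $\delta$ of $P^{\otimes k}$.

\paragraph{Optimal generation of samples.}
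Our first bound is tight in all three parameters.

\begin{theorem}[Sample generation]\label{thm:samples}
For $0<\delta\leq1/3$, the query complexity of generating $k$ samples with error $\delta$ is
\[
\Theta\left(\min\left\{k,\ \sqrt{k\left(n+\log\frac1\delta\right)}\right\}\right).
\]
\end{theorem}

Hence any procedure that uses $S$ samples can be run unchanged with $O(\sqrt{nS})$ queries, losing an arbitrarily small constant in its success probability. This complements sample-to-query lifting~\cite{WZ25,TWZ25}, by which a testing problem that needs $S$ samples needs $\Omega(\sqrt S)$ queries. It also gives the second guarantee in Eq.~\eqref{eq:gxl} with no logarithmic overhead (Remark~\ref{rem:learning}).

\paragraph{Distributions of bounded Tsallis entropy.}
The speedup persists on arbitrarily large alphabets if the entropy is bounded.

\begin{theorem}[Sample generation under an entropy bound]\label{thm:entropy}
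Fix $0<q<1$, and let $h\geq1$ and $0<\delta\leq1/3$. Under the promise $\Tsa q(P)\leq h$, the query complexity of generating $k$ samples with error $\delta$ is
\[
\Theta_q\left(\min\left\{k,\ \sqrt{k\left(\min\{n,hk^q\}+\log\frac1\delta\right)}\right\}\right).
\]
\end{theorem}

For constant $h$ and $\delta$ and unrestricted $n$, the cost is $\Theta_q(k^{(1+q)/2})$.

\paragraph{Garbage removal.}
A \emph{coherent sample} is a copy of $\ket{\psi_P}=\sum_i\sqrt{p_i}\ket i$.

\begin{theorem}[Coherent sample generation]\label{thm:coherent}
For $0<\varepsilon\leq1/3$, the state $\ket{\psi_P}^{\otimes k}$ can be prepared to trace distance $\varepsilon$ with
\[
O\left(\sqrt{nk}\left(\frac1\varepsilon+\log^2n\right)\right)
\]
queries. There is an absolute constant $\varepsilon_0>0$ such that $\Omega(\sqrt{nk}/\varepsilon)$ queries are necessary for all $\varepsilon\leq\varepsilon_0$.
\end{theorem}

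The two bounds match up to a constant factor when $\varepsilon=O(1/\log^2n)$. They also lead to a comparison of oracle models. A \emph{garbage-free oracle} for $P$ is any unitary $V$ on the span of $\ket0,\ket1,\ldots,\ket n$ with $V\ket0=\ket{\psi_P}$.

\begin{theorem}[The cost of garbage]\label{thm:garbage}
A task that can be solved with probability $3/4$ using $T$ queries to an arbitrary garbage-free oracle for $P$ can be solved with probability $2/3$ using $O(T\sqrt n\log^2n)$ queries to $U_P$.

The factor $\sqrt n$ is necessary. For all sufficiently large $n$ and all $0<\varepsilon\leq1$, estimating $\Tsa{1/2}(P)$ to additive error $\varepsilon$ takes $O(\sqrt n/\varepsilon)$ garbage-free queries, but $\Omega(n/\varepsilon)$ queries to $U_P$.
\end{theorem}

Table~\ref{tab:bounds} compares these results with what follows from first learning $P$.

\begin{table}[htbp]
\caption{Queries to $U_P$ at small constant error. In the first row we assume $k\geq n$. For $k\leq n$, direct sampling is optimal.}
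\label{tab:bounds}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\hline
Task & Learning $P$ by~\cite{GXL26} & Our upper bound & Our lower bound\\
\hline
$k$ samples & $\widetilde O(n\sqrt k)$ & $O(\sqrt{nk})$ & $\Omega(\sqrt{nk})$\\
$k$ coherent samples & $\widetilde O(n\sqrt k)$ & $O(\sqrt{nk}\log^2n)$ & $\Omega(\sqrt{nk})$\\
$T$ garbage-free queries & $\widetilde O(nT)$ & $O(\sqrt n\,T\log^2n)$ & $\Omega(\sqrt n\,T)$ for $T\gg\sqrt n$\\
\hline
\end{tabular}
\end{table}

\subsection{Techniques overview}

\subsubsection{Proof techniques for sample generation}

\paragraph{Phases that are linear in the amplitudes.}
Multidimensional amplitude estimation~\cite{vA21}, on which~\cite{GXL26} builds, uses phases that are linear in the probabilities. We construct phases that are linear in their square roots, so the labels need not be grouped by magnitude.

Give each label a \emph{slot}, which is either empty or holds one copy of $\ket{\phi_i}$, and let $X_i$ exchange these two states. One query can deposit its garbage in the slot named by its label, and one inverse query can withdraw it. This block-encodes $\sum_ic_i\sqrt{p_i}X_i$ with normalization $2\|c\|_2$. The $X_i$ commute, and an empty slot is an equal superposition of eigenvectors of $X_i$ with eigenvalues $\pm1$. We thus obtain the phase $e^{-\ii\langle c,y\rangle}$ at cost about $\|c\|_2$, where $y_i=\pm\sqrt{p_i}$. The signs are random, but they stay fixed throughout the computation.

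\paragraph{From phases to samples.}
Displacing a harmonic oscillator from its ground state by $\sqrt k\,y_i$ creates a Poisson number of excitations with mean $kp_i$, whatever the sign of $y_i$. Displacing $n$ oscillators at once is a single phase $e^{-\ii\langle c,y\rangle}$, in which $c/\sqrt k$ is a standard Gaussian vector. Its cost is therefore $O(\sqrt{nk})$. Our algorithm is a finite version of this construction. Only occupied slots contribute to the normalization, and slots of rare labels are seldom occupied. This gives Theorem~\ref{thm:entropy}.

\subsubsection{Proof techniques for garbage removal}

\paragraph{Recovering the signs that matter.}
Before its last measurement, our algorithm holds $k$ copies of $\sum_iy_i\ket i$. Learning all the signs would be too expensive. We instead learn, in superposition, only the signs of the labels present in each branch. A label with a small amplitude has an expensive sign, but it is also rarely present, and these effects balance.

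\paragraph{Priors that differ only at high frequencies.}
For the lower bounds, we choose oracles on which the acceptance probability of a $Q$-query algorithm is an entire function of exponential type $O(Q)$. Two priors whose difference oscillates faster than this are perfectly indistinguishable. They can nevertheless give different values of $\sum_i\sqrt{p_i}$.

\subsection{Related work}

Classically, $N$ samples can be amplified to only $N+O(N/\sqrt n)$ samples~\cite{AGSV20}. The closest quantum precedent is the superreplication of gates~\cite{DSS15,CYH15}, where $N$ uses of a gate of fixed dimension simulate almost $N^2$ parallel uses on most inputs and generate almost $N^2$ copies of associated states. Those guarantees depend on the dimension of the gate, which here includes $G$. Hamoudi~\cite{Ham22} prepares $k\leq n$ coherent samples with $\Theta(\sqrt{nk})$ queries in a different model, where the oracle returns the numerical weight of each label. Belovs~\cite{Bel19} compared access models for distributions and observed that garbage-free access is strictly stronger. The removal of garbage from a single uniform superposition has been studied as index erasure~\cite{AMRR11,LR20}. For entropy estimation under purified access, see~\cite{CGLWW26,GXL26,XGWL26}. We know of no earlier work on the query complexity of generating many samples in this model.

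We borrow several ideas. Reading many parameters from one linear phase is due to Jordan~\cite{Jor05}, and our slots resemble the cells of Zhandry's compressed oracle~\cite{Zha19}. Our sign recovery removes labels scale by scale, as does the first stage of~\cite{GXL26}. The conversion of copies into reflections is from~\cite{JLS18}. The lower bounds use the adversary method~\cite{Amb02}, the polynomial method~\cite{BBC01}, and the approximate degree of a monomial~\cite{NR76}. Our priors are a Fourier analogue of moment matching~\cite{JVHW15}, which has recently been applied directly to quantum queries~\cite{BGY26,KMSS26}.

\section{Preliminaries}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $Y$ for the Pauli matrix with $e^{-\ii\theta Y}\ket0=\cos\theta\ket0+\sin\theta\ket1$. Trace distance is half the trace norm of the difference. For a unit vector $y\in\R^n$, let $\ket y=\sum_iy_i\ket i$. For $s\in\{\pm1\}^n$, let $y^s=(s_i\sqrt{p_i})_{i\in[n]}$. When $p_i=0$, fix any unit vector $\ket{\phi_i}$. We count worst-case queries, and operations that do not depend on the oracle are free. Define
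\[
D_k(P)=\sum_{i=1}^n\min\{1,kp_i\}.
\]
Up to a constant factor, this is the expected number of distinct labels among $k$ samples.

\begin{definition}[Phase algorithm]
Let $y\in\R^n$ be an unknown unit vector. A \emph{phase gate of radius $R$} is a unitary
\[
\sum_xe^{-\ii\langle c(x),y\rangle}\ket x\bra x,
\]
where $\{\ket x\}$ is a known orthonormal basis of a finite-dimensional workspace and the $c(x)\in\R^n$ are known vectors of norm at most $R$. A \emph{phase algorithm} $\mathcal A$ interleaves a fixed sequence of phase gates with operations independent of $y$. We denote its output state by $\mathcal A(y)$.
\end{definition}

The inverse of a phase gate is a phase gate of the same radius.

\subsection{Quantum subroutines}

A unitary $V$ \emph{block-encodes} $A$ if $(\bra0\otimes I)V(\ket0\otimes I)=A$.

\begin{lemma}[Hamiltonian simulation, \cite{LC19,GSLW19}]\label{lem:hamsim}
Suppose that $V$ block-encodes $H/\alpha$, where $H$ is Hermitian, and let $0<\eta<1/2$. There is a circuit $V'$ with $O(\alpha+\log(1/\eta))$ controlled uses of $V$ and $V^\dagger$ such that
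$\|V'(\ket0\otimes I)-\ket0\otimes e^{-\ii H}\|\leq\eta$.
\end{lemma}

\begin{lemma}[Phase estimation, \cite{BHMT02}]\label{lem:pe}
Let $\theta\in[-1,1]$, $0<\sigma\leq1$, and $L=\lceil2\pi/\sigma\rceil$. Measuring $L^{-1/2}\sum_{a=0}^{L-1}e^{-\ii a\theta}\ket a$ in the Fourier basis estimates $\theta$ to error $\sigma$ with probability at least $8/\pi^2$. The median of $O(\log(1/\beta))$ repetitions fails with probability at most $\beta$.
\end{lemma}

\section{Simultaneous amplitude rotation}

All our upper bounds come from the construction in this section.

\begin{theorem}[Simulation of phase algorithms]\label{thm:phase}
Let $\mathcal A$ be a phase algorithm whose gates have radii $R_1,\ldots,R_m$, and let $0<\eta<1/2$. With
\[
O\left(\sum_{j=1}^mR_j+m\log\frac m\eta\right)
\]
queries to $U_P$, one can prepare a state within trace distance $\eta$ of $\E_s\mathcal A(y^s)$, where $s$ is uniform on $\{\pm1\}^n$.
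\end{theorem}

\subsection{Slots and their block-encoding}

Let $\mathcal H_G$ be the state space of $G$. For each label $i$, introduce a slot $K_i=\mathbb C\ket\bot\oplus\mathcal H_G$. The slot is \emph{empty} in the state $\ket\bot$ and \emph{occupied} on $\mathcal H_G$. For $c\in\R^n$, define the following operators on $K=\bigotimes_iK_i$:
\[
A_c=\sum_ic_i\sqrt{p_i}\,\bigl(\ket{\phi_i}\bra\bot\bigr)_{K_i},\qquad
H_c=A_c+A_c^\dagger,\qquad
\Lambda_c=\sum_ic_i^2\bigl(I-\ket\bot\bra\bot\bigr)_{K_i}.
\]
Given $R>0$, let $\Pi_c$ project onto the eigenspaces of $\Lambda_c$ with eigenvalue at most $R^2$. If $\|c\|\leq R$, then $\Pi_c=I$. In general, $A_c$ only fills slots, so
\begin{equation}\label{eq:monotone}
\Pi_cA_c(I-\Pi_c)=0,\qquad \Pi_cH_c\Pi_c=\Pi_cA_c+A_c^\dagger\Pi_c .
\end{equation}

\begin{lemma}[Truncated evolution]\label{lem:block}
For every $c\in\R^n$, we have $\|\Pi_cA_c\|\leq R$. For any finite family of known vectors $c(x)\in\R^n$, the unitary
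\[
\sum_x\ket x\bra x\otimes\exp\bigl(-\ii\,\Pi_{c(x)}H_{c(x)}\Pi_{c(x)}\bigr)
\]
can be implemented to error $\eta$ with $O(R+\log(1/\eta))$ queries.
\end{lemma}

\begin{proof}
Fix an orthonormal basis $\{\ket g\}$ of $\mathcal H_G$, and define a map from the registers $GIK$ to $K$ by
\[
W_c=\sum_{i=1}^n\sum_gc_i\,\bra g_G\bra i_I\otimes\bigl(\ket g\bra\bot\bigr)_{K_i}.
\]
Direct multiplication gives
\[
W_cW_c^\dagger=\Lambda_c,\qquad W_c\bigl(U_P\ket0_{GI}\otimes I_K\bigr)=A_c .
\]
The first identity shows that $\|\Pi_cW_c\|\leq R$. The second then shows that $\|\Pi_cA_c\|\leq R$.

The operator $\ket0_{GI}\otimes\Pi_cW_c/R$ is a contraction on $GIK$ that does not depend on the oracle. It therefore has a block-encoding that uses no queries. Applying it after $U_P$, and counting $GI$ among the ancillas, block-encodes $\Pi_cA_c/R$.

By Eq.~\eqref{eq:monotone}, an equal linear combination of this circuit and its inverse block-encodes $\Pi_cH_c\Pi_c/(2R)$ with two controlled queries. Only the query-free parts depend on $c$, so the whole construction can be controlled on $x$ at no extra cost. Lemma~\ref{lem:hamsim} completes the proof.
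\end{proof}

\subsection{Proof of Theorem~\ref{thm:phase}}

\begin{proof}
For $s\in\{\pm1\}^n$, let $\ket s_K=\bigotimes_i(\ket\bot+s_i\ket{\phi_i})/\sqrt2$. These states are orthonormal and satisfy
\begin{equation}\label{eq:signs}
H_c\ket s_K=\langle c,y^s\rangle\ket s_K,\qquad
\ket\bot^{\otimes n}=2^{-n/2}\sum_s\ket s_K .
\end{equation}
Start with empty slots and replace each phase gate by $\sum_x\ket x\bra x\otimes e^{-\ii H_{c(x)}}$, using the same slots for all gates. On the branch $\ket s_K$, this runs $\mathcal A$ on $y^s$ and leaves the slots unchanged. Discarding the slots at the end gives exactly $\E_s\mathcal A(y^s)$.

Implement the $j$-th gate by Lemma~\ref{lem:block} with $R=R_j$ and error $\eta/m$. No truncation occurs, because $\|c(x)\|\leq R_j$. The errors and the query counts add.
\end{proof}

\section{An optimal sample generator}

We first prove the following upper bounds. The matching lower bounds are in Section~\ref{sec:lower}.

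\begin{theorem}[Upper bounds for sample generation]\label{thm:upper}
Let $0<\delta\leq1/3$. One can generate $k$ samples with error $\delta$ using
\begin{enumerate}
\item $O\bigl(\sqrt{k(n+\log(1/\delta))}\bigr)$ queries in general;
\item $O\bigl(\sqrt{k(D+\log(k/\delta))}\bigr)$ queries if a bound $D\geq D_k(P)$ is given.
\end{enumerate}
\end{theorem}

\subsection{Main algorithm}

Algorithm~\ref{alg:copies} uses qubits indexed by $[n]\times[M]$. We identify a basis state with the set $E\subseteq[n]\times[M]$ of qubits in state $\ket1$. Let $\mathsf{Ord}$ be the isometry that maps $\ket E$, with $|E|=N$, to the uniform superposition of the $N!$ orderings of $E$. Its range lies in the space of lists $\bigoplus_{N\geq0}(\mathbb C^n\otimes\mathbb C^M)^{\otimes N}$.

\begin{algorithm}[htbp]
\caption{Generating $k$ copies of $\ket y$}
\label{alg:copies}
\begin{algorithmic}[1]
\REQUIRE $k\geq1$ and $0<\delta\leq1/3$.
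\STATE Set $\ell\gets\ln(4/\delta)$, $\lambda\gets2k+8\ell$, and $M\gets\lceil(4\lambda/\delta)^2\rceil$.
\STATE Initialize all $nM$ qubits to $\ket0$, and let $C_i=\sqrt{\lambda/M}\,\sum_{a=1}^MY_{i,a}$.
\STATE Apply $\exp(-\ii\sum_iy_iC_i)$.
\STATE Apply $\mathsf{Ord}$ and measure the length $N$ of the list.
\RETURN the $\mathbb C^n$ registers of the first $k$ entries if $N\geq k$, and any fixed state otherwise.
\end{algorithmic}
\end{algorithm}

Only Step~3 depends on the input. We analyze the ideal algorithm and then give two implementations of this step.

\subsection{Correctness and query complexity}

\begin{lemma}[The ideal algorithm]\label{lem:ideal}
For every unit vector $y\in\R^n$, the output of Algorithm~\ref{alg:copies} is within trace distance $\delta/2$ of $\ket y^{\otimes k}$.
\end{lemma}

\begin{proof}
Put $\theta_i=y_i\sqrt{\lambda/M}\in[-1,1]$. The state after Step~3 is
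$\ket\Psi=\bigotimes_{i,a}(\cos\theta_i\ket0+\sin\theta_i\ket1)$.
Let $\ket{u_M}$ be the uniform superposition over $[M]$. We compare $\mathsf{Ord}\ket\Psi$ with the unit vector
\[
\ket\Gamma=\bigoplus_{N\geq0}\sqrt{\frac{e^{-\lambda}\lambda^N}{N!}}\,\bigl(\ket y\ket{u_M}\bigr)^{\otimes N}.
\]
For every set $E$, we have $\bra\Gamma\mathsf{Ord}\ket E=e^{-\lambda/2}\prod_{(i,a)\in E}\theta_i$. Since $\sum_{i,a}\theta_i^2=\lambda$, summing over $E$ gives
\[
\bra\Gamma\mathsf{Ord}\ket\Psi=\prod_{i,a}e^{-\theta_i^2/2}(\cos\theta_i+\theta_i\sin\theta_i).
\]
Each factor is at least $(1-\theta_i^2/2)(1+\theta_i^2/2-\theta_i^4/6)\geq1-\theta_i^4/2$, and $\sum_{i,a}\theta_i^4\leq\lambda^2/M$. The overlap is thus at least $1-\lambda^2/(2M)$, so the trace distance is at most $\lambda/\sqrt M\leq\delta/4$.

In the state $\ket\Gamma$, the length $N$ is Poisson with mean $\lambda$, and the output is exactly $\ket y^{\otimes k}$ whenever $N\geq k$. By the Chernoff bound, $\Pr[N<k]\leq e^{-\lambda/8}\leq\delta/4$.
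\end{proof}

To implement Step~3, let $\{\ket x\}$ be the product eigenbasis of the $Y_{i,a}$, and let $c_i(x)$ be the eigenvalue of $C_i$ on $\ket x$. Step~3 multiplies $\ket x$ by $e^{-\ii\langle c(x),y\rangle}$. In the initial state, $c_i$ is distributed as $\sqrt\lambda\,Z_i$, where the $Z_i$ are independent and each is a sum of $M$ uniform signs divided by $\sqrt M$. The even moments of $Z_i$ are at most those of a standard Gaussian, so
\begin{equation}\label{eq:moments}
\E\,e^{Z_i^2/4}\leq\sqrt2,\qquad \E\bigl[(1+Z_i^2)e^{Z_i^2/4}\bigr]\leq3\sqrt2<5 .
\end{equation}

\begin{lemma}[One phase gate suffices]\label{lem:onegate}
There is a phase algorithm with one gate, of radius $O(\sqrt{(k+\ell)(n+\ell)})$, whose output is within trace distance $3\delta/4$ of $\ket y^{\otimes k}$ for every unit vector $y\in\R^n$.
\end{lemma}

\begin{proof}
Let $R^2=\lambda(2n+16\ell)$. By Eq.~\eqref{eq:moments} and Markov's inequality,
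\[
\Pr[\|c\|>R]\leq2^{n/2}e^{-n/2-4\ell}\leq(\delta/4)^4 .
\]
In Step~3, replace $c(x)$ by $0$ whenever $\|c(x)\|>R$. This changes the state by at most $2(\delta/4)^2\leq\delta/4$ in norm. Now apply Lemma~\ref{lem:ideal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{The general bound.}
If $\ell>k$, sample directly with $k$ queries. Otherwise, apply Theorem~\ref{thm:phase} with $\eta=\delta/4$ to the algorithm of Lemma~\ref{lem:onegate}, and measure the output. This uses $O(\sqrt{k(n+\ell)})$ queries. For every $s$, measuring $\ket{y^s}^{\otimes k}$ gives exactly $P^{\otimes k}$, so the error is at most $\delta$.

\textbf{The bound in terms of $D$.}
We may assume $D+\ell\leq k$, since otherwise direct sampling suffices. Then $\lambda\leq10k$ and $\sum_i\min\{1,\lambda p_i\}\leq10D$. Set
\[
B=200D+C\ln(k/\delta),\qquad R^2=\lambda B,
\]
where $C$ is a large absolute constant. Write $A$, $H$, $\Lambda$, and $\Pi$ for the operators $A_{c(x)}$, $H_{c(x)}$, $\Lambda_{c(x)}$, and $\Pi_{c(x)}$ controlled on $x$. Let $\ket{\Phi_0}$ be the initial state of the qubits together with empty slots, and let $\ket{\Phi_t}=e^{-\ii tH}\ket{\Phi_0}$.

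By Eq.~\eqref{eq:signs}, preparing $\ket{\Phi_1}$ and discarding the slots performs Step~3 exactly, with $y=y^s$ for a uniform $s$. We apply $e^{-\ii\Pi H\Pi}$ in place of $e^{-\ii H}$, using Lemma~\ref{lem:block} with error $\delta/4$. This costs $O(R+\ell)$ queries, which is within the claimed bound. By Lemma~\ref{lem:ideal}, it remains to show that the truncation changes the state by at most $\delta/4$.

\textbf{Occupation of the slots.}
Fix $t\in[0,1]$. In the state $\ket{\Phi_t}$, measure $x$ and the indicators $\xi_i$ of occupied slots. The state is a product over labels, so the pairs $(Z_i,\xi_i)$ are independent. Moreover,
\[
\Pr[\xi_i=1\mid Z_i]=\sin^2\bigl(tZ_i\sqrt{\lambda p_i}\bigr)\leq\min\{1,\lambda p_i\}(1+Z_i^2).
\]
Eq.~\eqref{eq:moments} gives $\E\,e^{\xi_iZ_i^2/4}\leq1+5\min\{1,\lambda p_i\}$. The value of $\Lambda$ is $\lambda\sum_i\xi_iZ_i^2$, and therefore
\begin{equation}\label{eq:leak}
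\|(I-\Pi)\ket{\Phi_t}\|^2=\Pr\Bigl[\sum_i\xi_iZ_i^2>B\Bigr]\leq e^{50D-B/4}=(\delta/k)^{C/4}.
\end{equation}

\textbf{Truncation error.}
Operators on different slots commute, and $c_i^2\leq\lambda M$. Hence
\[
A_c^\dagger A_c-A_cA_c^\dagger=\sum_ic_i^2p_i\bigl(\ket\bot\bra\bot-\ket{\phi_i}\bra{\phi_i}\bigr)_{K_i}\preceq\lambda M\,I .
\]
Together with Eq.~\eqref{eq:monotone} and Lemma~\ref{lem:block}, this yields
\[
\|\Pi H(I-\Pi)\|^2\leq\|A\Pi\|^2\leq\|\Pi A\|^2+\lambda M\leq\lambda(B+M).
\]
The derivative of $e^{\ii t\Pi H\Pi}\Pi\ket{\Phi_t}$ has norm $\|\Pi H(I-\Pi)\ket{\Phi_t}\|$, and $\Pi\ket{\Phi_0}=\ket{\Phi_0}$. Integrating over $[0,1]$ and using Eq.~\eqref{eq:leak}, we obtain
\[
\bigl\|\ket{\Phi_1}-e^{-\ii\Pi H\Pi}\ket{\Phi_0}\bigr\|\leq\Bigl(1+\sqrt{\lambda(B+M)}\Bigr)(\delta/k)^{C/8}.
\]
The quantities $\lambda$, $M$, and $B/C$ are bounded by a fixed polynomial in $k/\delta$, and $k/\delta\geq3$. The right side is thus at most $\delta/4$ for a large enough absolute constant $C$.
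\end{proof}

\begin{remark}[Simultaneous probability estimation]\label{rem:learning}
Let $N_i$ be the counts among $k=\lceil T^2\rceil$ samples, and set $r_i=(N_i+1)/(k+n)$. The standard inequality $\E[p_i/(N_i+1)]\leq1/(k+1)$ gives
\[
\E\sum_i\frac{(p_i-r_i)^2}{r_i}=\E\sum_i\frac{p_i^2}{r_i}-1\leq\frac{n-1}{k+1}.
\]
Generating the samples with $\delta=1/10$ therefore gives weighted squared error at most $10n/T^2$, with probability at least $4/5$, from $O(\sqrt n\,T)$ queries.
\end{remark}

\subsection{Matching lower bounds}\label{sec:lower}

Consider an algorithm that generates $k$ samples with error $\delta\leq1/3$ using $Q$ queries. Comparing two point masses shows that $Q\geq1$, so we may assume $k\geq3$.

\begin{lemma}[Dependence on the number of labels]\label{lem:adv}
Let $m$ be an integer with $1\leq m\leq\min\{n-1,k/3\}$. For $z\in\{0,1\}^m$, let $P_z$ give mass $3z_j/k$ to each $j\in[m]$ and the remaining mass to $n$. If the algorithm is correct on all $P_z$, then $Q=\Omega(\sqrt{mk})$.
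\end{lemma}

\begin{proof}
Choose $\gamma\in(0,\pi/2]$ with $\sin^2\gamma=3m/k$, and let $O_z=\sum_{j=1}^m\ket j\bra j\otimes e^{-\ii\gamma z_jY}$. To obtain an oracle for $P_z$, apply $O_z$ to $m^{-1/2}\sum_j\ket j\ket0$ in $G$. Then write $j$ into $I$ if the qubit is $1$, and write $n$ otherwise. The algorithm thus makes $Q$ controlled calls to $O_z^{\pm1}$.

Defer all measurements, and let $\ket{v_z}$ be the current state. Write $z^j$ for $z$ with bit $j$ flipped, and consider
\[
\mathcal P=\sum_{j=1}^m\E_z\operatorname{Re}\langle v_z|v_{z^j}\rangle
\]
for uniform $z$. Initially $\mathcal P=m$. Let $E_j$ project the index register of $O_z$ onto $\ket j$. One call changes $\langle v_z|v_{z^j}\rangle$ by at most
\[
\gamma\|E_jv_z\|\,\|E_jv_{z^j}\|\leq\frac\gamma2\bigl(\|E_jv_z\|^2+\|E_jv_{z^j}\|^2\bigr),
\]
so it changes $\mathcal P$ by at most $\gamma$.

The label $j$ appears in the output with probability at most $1/3$ if $z_j=0$, and at least $1-e^{-3}-1/3$ if $z_j=1$. The difference exceeds $1/4$, so the final states satisfy $|\langle v_z|v_{z^j}\rangle|\leq\sqrt{15/16}\leq31/32$. Hence $Q\geq m/(32\gamma)=\Omega(\sqrt{mk})$.
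\end{proof}

\begin{lemma}[Dependence on the error]\label{lem:poly}
If the algorithm is correct on all distributions supported on at most two labels, then $Q=\Omega(\min\{k,\sqrt{k\log(1/\delta)}\})$.
\end{lemma}

\begin{proof}
Let the oracle be a fixed unitary followed by a plane rotation, preparing $\cos\theta\ket1+\sin\theta\ket2$. This is valid for every real $\theta$, since signs count as garbage. The probability that all $k$ outputs equal $1$ is a trigonometric polynomial $g$ of degree at most $2Q$. It is uniformly within $\delta$ of
\[
f(\theta)=\cos^{2k}\theta=\E\,e^{\ii S\theta},
\]
where $S$ is a sum of $2k$ uniform signs.

Let $\mathcal V$ be the de la Vall\'ee Poussin operator that multiplies the $j$-th Fourier coefficient by $1$ for $|j|\leq2Q$, by $0$ for $|j|\geq4Q$, and by the linear interpolant in between. Its norm on continuous functions is at most $3$, and $\mathcal Vg=g$. Since $f$ has nonnegative Fourier coefficients,
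\[
\Pr[|S|\geq4Q]\leq(f-\mathcal Vf)(0)\leq4\|f-g\|_\infty\leq4\delta .
\]
If $Q\leq k/8$, the standard lower bound on binomial tails makes the left side at least $c_0e^{-C_0Q^2/k}$ for absolute constants $c_0,C_0>0$. Thus $\log(1/\delta)=O(1+Q^2/k)$. Lemma~\ref{lem:adv} with $m=1$ gives $Q^2/k=\Omega(1)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:samples} and~\ref{thm:entropy}]
The upper bound in Theorem~\ref{thm:samples} is the better of direct sampling and Theorem~\ref{thm:upper}(1). The lower bound combines Lemma~\ref{lem:poly} with Lemma~\ref{lem:adv} for $m=\min\{n-1,\lfloor k/3\rfloor\}$.

Now suppose $\Tsa q(P)\leq h$. Since $\min\{1,t\}\leq t^q$, we have $D_k(P)\leq k^qF_q(P)\leq2hk^q$. Also $\ln k\leq k^q/q$. Theorem~\ref{thm:upper}(2) therefore supplies the additional upper bound needed for Theorem~\ref{thm:entropy}.

For the lower bound, a distribution on two labels has entropy at most $(2^{1-q}-1)/(1-q)\leq1$, so Lemma~\ref{lem:poly} applies. In Lemma~\ref{lem:adv}, take
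\[
m=\max\Bigl\{1,\bigl\lfloor\min\{n-1,\ k/3,\ (1-q)h(k/3)^q\}\bigr\rfloor\Bigr\}=\Omega_q\bigl(\min\{n,k,hk^q\}\bigr).
\]
If $m=1$, each $P_z$ is supported on at most two labels. Otherwise, $\Tsa q(P_z)\leq m(3/k)^q/(1-q)\leq h$. In both cases every $P_z$ satisfies the promise.
\end{proof}

\section{Near-optimal garbage removal}

Lemma~\ref{lem:onegate} produces coherent samples up to unknown signs. We now correct the signs, show that the resulting cost is nearly optimal, and apply the result to garbage-free oracles.

\subsection{Recovering the signs of the sampled labels}

Let $y\in\R^n$ satisfy $y_i^2=p_i$. Set $\zeta=\varepsilon/12$ and $J=\lceil\log_2(\sqrt n/\zeta)\rceil$. For $0\leq j\leq J+1$, define
\[
\sigma_j=\frac{2^{-j}}{\sqrt k},\qquad \mu_j=n4^{1-j},\qquad u_j=J+1-j,\qquad b_j=\lceil6\mu_j\rceil+3u_j .
\]
The choice of $J$ ensures that $\mu_j\leq\zeta^24^{u_j}$.

\begin{algorithm}[htbp]
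\caption{Sign recovery}
\label{alg:signs}
\begin{algorithmic}[1]
\REQUIRE A tuple $\mathbf t=(t_1,\ldots,t_k)\in[n]^k$.
\STATE Let $S_0$ be the set of labels that occur in $\mathbf t$.
\FOR{$j=0,\ldots,J$}
\STATE If $|S_j|>b_j$, stop.
\STATE For each $i\in S_j$, obtain an estimate $\widehat y_i$ of $y_i$ with error at most $\sigma_j/2$ and failure probability at most $8^{-u_j}$.
\STATE For each $i\in S_j$ with $|\widehat y_i|>\sigma_j/2$, record the sign of $\widehat y_i$. Let $S_{j+1}$ consist of the other labels of $S_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Sign recovery]\label{lem:signs}
Algorithm~\ref{alg:signs} can be implemented with $O(J^2)$ phase gates whose radii sum to $O(\sqrt{nk}\,(J^2+1/\varepsilon))$. If $\mathbf t\sim P^{\otimes k}$, it records the correct sign of every label in $\mathbf t$ with probability at least $1-3\zeta^2$.
\end{lemma}

\begin{proof}
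\textbf{Cost.}
In round $j$, put $c_i$ in uniform superposition over $\{0,\ldots,\lceil4\pi/\sigma_j\rceil-1\}$ for $i\in S_j$, and set $c_i=0$ otherwise. One gate of radius $O(\sqrt{b_j}/\sigma_j)$ then prepares the states of Lemma~\ref{lem:pe} for all $i\in S_j$ at once. We repeat this $O(u_j)$ times. After the algorithm stops, the remaining gates use $c=0$. Since
\[
\frac{\sqrt{b_j}}{\sigma_j}=O\Bigl(\sqrt{nk}+\sqrt k\,2^{J-u_j}\sqrt{u_j}\Bigr),
\]
the radii sum to $O(J^2\sqrt{nk}+2^J\sqrt k)$. Finally, $2^J=O(\sqrt n/\varepsilon)$.

\textbf{Success probability.}
Let $E_0=S_0$, and let $E_j=\{i\in S_0:p_i\leq\sigma_{j-1}^2\}$ for $j\geq1$. As long as no estimate has failed, all recorded signs are correct and $S_j\subseteq E_j$.

We always have $|E_0|\leq n\leq\mu_0\leq b_0$. For $j\geq1$, the size of $E_j$ is at most the number of entries of $\mathbf t$ whose probability is at most $\sigma_{j-1}^2$. This number is binomial with mean at most $kn\sigma_{j-1}^2=\mu_j$. The algorithm succeeds unless one of three events occurs.
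\begin{enumerate}
\item $E_{J+1}$ is nonempty. This has probability at most $\mu_{J+1}\leq\zeta^2$.
\item Some estimate fails. The first failure occurs in round $j$ with probability at most $\mu_j8^{-u_j}\leq\zeta^22^{-u_j}$. These bounds sum to at most $\zeta^2$.
\item $|E_j|>b_j$ for some $1\leq j\leq J$. For a given $j$, this has probability at most
\[
\frac{\mu_j^{b_j+1}}{(b_j+1)!}\leq\mu_j\left(\frac{e\mu_j}{b_j}\right)^{b_j}\leq\mu_j2^{-b_j}\leq\mu_j8^{-u_j}.
\]
These bounds also sum to at most $\zeta^2$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:coherent}]
Let $\mathcal W$ be Algorithm~\ref{alg:signs} with its measurements deferred, controlled on the register holding $\mathbf t$. Let $\mathcal Z$ multiply by the product of the recorded signs of $t_1,\ldots,t_k$, treating a missing sign as $+1$. Let $f(\mathbf t)$ be the failure probability on input $\mathbf t$. For every $\mathbf t$ in the support of $P^{\otimes k}$,
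\[
\Bigl\|\mathcal W^\dagger\mathcal Z\mathcal W\ket{\mathbf t}\ket0-\prod_{a=1}^k\operatorname{sgn}(y_{t_a})\ket{\mathbf t}\ket0\Bigr\|^2\leq4f(\mathbf t).
\]
The error vectors for different $\mathbf t$ are orthogonal. By Lemma~\ref{lem:signs},
\[
\bigl\|\mathcal W^\dagger\mathcal Z\mathcal W\ket y^{\otimes k}\ket0-\ket{\psi_P}^{\otimes k}\ket0\bigr\|^2\leq4\,\E_{\mathbf t\sim P^{\otimes k}}f(\mathbf t)\leq12\zeta^2\leq(\varepsilon/3)^2 .
\]

Run the algorithm of Lemma~\ref{lem:onegate} with $\delta=\varepsilon/3$, and then apply $\mathcal W^\dagger\mathcal Z\mathcal W$. This is a phase algorithm whose output on every $y^s$ is within $2\varepsilon/3$ of the same state $\ket{\psi_P}^{\otimes k}$. Theorem~\ref{thm:phase} with $\eta=\varepsilon/3$ gives total error at most $\varepsilon$.

The first gate has radius $O(\sqrt{nk}\log(1/\varepsilon))$, and $J=O(\log(n/\varepsilon))$. The number of queries is therefore
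\[
O\left(\sqrt{nk}\left(J^2+\frac1\varepsilon\right)+J^2\log\frac J\varepsilon\right)=O\left(\sqrt{nk}\left(\log^2n+\frac1\varepsilon\right)\right).\qedhere
\]
\end{proof}

\subsection{Two indistinguishable priors}\label{sec:priors}

Let $m=n-1$ and $L>0$. For $z\in\R^m$, put $r=\|z\|/L$ and
\[
B_z=\frac1L\sum_{i=1}^mz_i\bigl(\ket i\bra n-\ket n\bra i\bigr).
\]
Let $U_z$ be a fixed unitary taking $\ket0$ to $\ket n$, followed by $e^{B_z}$. It is an oracle of the form~\eqref{eq:oracle}, with signs as its only garbage, for the distribution given by
\begin{equation}\label{eq:hard}
\sqrt{p_n}=|\cos r|,\qquad \sqrt{p_i}=\frac{|\sin r|}{r}\cdot\frac{|z_i|}L\quad(i\in[m]).
\end{equation}

Let $w$ be the probability density on $\R$ proportional to $(\sin(x/2)/x)^4$. Its characteristic function $\widehat w$ is proportional to the fourfold convolution of the indicator of $[-\frac12,\frac12]$, so it is nonnegative and supported on $[-2,2]$. Since $\widehat w(\pm3)=0$, both
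\[
w_\pm(x)=(1\pm\cos3x)\,w(x)
\]
are probability densities. Their second moments are at most $v=2\int x^2w(x)\,dx<\infty$. Write $\E_\pm$ for expectation when the $z_i$ are independent with density $w_\pm$. The identity $|x|=\frac1\pi\int_\R(1-\cos\xi x)\xi^{-2}\,d\xi$ gives
\[
\Delta:=\E_-|z_1|-\E_+|z_1|=\frac1\pi\int_\R\frac{\widehat w(\xi-3)+\widehat w(\xi+3)}{\xi^2}\,d\xi>0 .
\]
Both $v$ and $\Delta$ are absolute constants.

\begin{lemma}[Indistinguishability]\label{lem:priors}
Let $f(z)$ be the expectation of an observable of norm at most $1$ after $Q\leq L/2$ queries to $U_z$. Then $\E_+f=\E_-f$.
\end{lemma}

\begin{proof}
Fix real values for all coordinates but one, and call the remaining coordinate $x$. The function $f$ is a matrix entry of a product of fixed contractions and $2Q$ possibly controlled factors $e^{\pm B_z}$. It therefore extends to an entire function of $x$. The Hermitian part of $B_z$ has norm $|\operatorname{Im}x|/L$, so $\|e^{\pm B_z}\|\leq e^{|\operatorname{Im}x|/L}$. Hence $|f(x)|\leq e^{|\operatorname{Im}x|}$.

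The density $w$ is also entire, with $|w(x)|=O(e^{2|\operatorname{Im}x|}|x|^{-4})$. Thus $f(x)w(x)e^{3\ii x}=O(|x|^{-4})$ in the upper half-plane, and its integral over $\R$ vanishes by Cauchy's theorem. The same holds for $e^{-3\ii x}$, using the lower half-plane. It follows that $\int fw_+=\int fw_-$. Changing the law of one coordinate at a time proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:coherent}]
Let $\varepsilon\leq\varepsilon_0:=\Delta^2/(10v)$, and set $\rho=5\varepsilon/\Delta$ and $L=\sqrt{km}/\rho$. Let $\ket u$ be the uniform superposition over $[m]$, and define the orthonormal vectors
\[
\ket{e_0}=\ket n^{\otimes k},\qquad
\ket{e_1}=\frac1{\sqrt k}\sum_{a=1}^k\ket n^{\otimes(a-1)}\ket u\ket n^{\otimes(k-a)} .
\]
The observable $\ket{e_0}\bra{e_1}+\ket{e_1}\bra{e_0}$ has norm $1$. By Eq.~\eqref{eq:hard}, its expectation in $\ket{\psi_P}^{\otimes k}$ is $2\rho\,\omega\bar z$, where
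\[
\bar z=\frac1m\sum_{i=1}^m|z_i|,\qquad \omega=|\cos r|^{2k-1}\frac{|\sin r|}r\in[0,1].
\]
We have $1-\omega\leq(2k-1)r^2/2+r^2/6\leq kr^2$. Under either prior, $\E(1-\omega)^2\leq k\,\E r^2\leq\rho^2v$ and $\E\bar z^2\leq v$. The Cauchy--Schwarz inequality gives $0\leq\E[(1-\omega)\bar z]\leq\rho v\leq\Delta/2$. Therefore
\[
\E_-[2\rho\,\omega\bar z]-\E_+[2\rho\,\omega\bar z]\geq\rho\Delta=5\varepsilon .
\]
An error of $\varepsilon$ in trace distance changes each expectation by at most $2\varepsilon$. The output of a correct algorithm thus has different expectations under the two priors. Lemma~\ref{lem:priors} forces $Q>L/2=\Omega(\sqrt{nk}/\varepsilon)$.
\end{proof}

\subsection{Garbage-free oracles and Tsallis entropy of order $1/2$}

\begin{proof}[Proof of Theorem~\ref{thm:garbage}]
\textbf{Simulation.}
Let $P'$ give mass $1/2$ to a new label $0$ and mass $p_i/2$ to each $i\in[n]$. One controlled query to $U_P$ provides an oracle for $P'$, whose coherent sample is $\ket\chi=(\ket0+\ket{\psi_P})/\sqrt2$. The reflection $V=2\ket\chi\bra\chi-I$ is its own inverse and maps $\ket0$ to $\ket{\psi_P}$. It is therefore a garbage-free oracle for $P$.

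Following~\cite{JLS18}, suppose that we hold $\ket\chi^{\otimes k}$. Let $\Sigma$ project onto the symmetric subspace of these $k$ registers and the query register. Then $\Sigma$ fixes $\ket\chi^{\otimes(k+1)}$, and $\|\Sigma\ket\varphi\ket\chi^{\otimes k}\|=1/\sqrt{k+1}$ for every unit vector $\ket\varphi$ orthogonal to $\ket\chi$. Hence
\[
\bigl\|(2\Sigma-I)(I\otimes\ket\chi^{\otimes k})-V\otimes\ket\chi^{\otimes k}\bigr\|\leq\frac2{\sqrt{k+1}},
\]
and the same bound holds for the controlled operations.

With $k=(48T)^2$, replacing all $T$ queries in this way causes error at most $1/24$. Theorem~\ref{thm:coherent} prepares the copies to error $1/24$ with $O(T\sqrt n\log^2n)$ queries. The success probability is at least $3/4-1/12=2/3$.

\textbf{Separation.}
The overlap of $\ket{\psi_P}$ with the uniform superposition over $[n]$ is $F_{1/2}(P)/\sqrt n$. Amplitude estimation~\cite{BHMT02} finds this nonnegative amplitude to error $\varepsilon/(2\sqrt n)$ with $O(\sqrt n/\varepsilon)$ garbage-free queries. This estimates $\Tsa{1/2}(P)=2(F_{1/2}(P)-1)$ to error $\varepsilon$.

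For the lower bound, use the oracles of Section~\ref{sec:priors} with $L=\Delta m/(2\varepsilon)$. By Eq.~\eqref{eq:hard},
\[
\frac{\Tsa{1/2}(P)}\varepsilon=\frac{2(|\cos r|-1)}\varepsilon+\frac{|\sin r|}r\cdot\frac{4\bar z}\Delta .
\]
Under either prior, $\E r^2=O(\varepsilon^2/n)$ and $\operatorname{Var}(\bar z)=O(1/n)$. As $n\to\infty$, the right side therefore converges in probability to $4\,\E_\pm|z_1|/\Delta$, uniformly in $0<\varepsilon\leq1$. The two limits differ by $4$.

Divide an $\varepsilon$-accurate estimate by $\varepsilon$ and compare it with the midpoint of these limits. This identifies the prior with probability at least $2/3-o(1)$. For large $n$, Lemma~\ref{lem:priors} then gives $Q>L/2=\Omega(n/\varepsilon)$.
\end{proof}

\section{Discussion}

For $k\geq n$, the $\sqrt{nk}$ queries that match the accuracy of $k$ samples are also enough to generate those samples, and no smaller order suffices. Under a Tsallis entropy bound, the alphabet size gives way to $hk^q$. Coherent samples cost nearly the same at constant error, but their cost grows as $1/\varepsilon$, whereas that of classical samples grows only as $\sqrt{\log(1/\delta)}$.

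We leave three questions open. First, we do not know whether the $\log^2n$ terms in Theorems~\ref{thm:coherent} and~\ref{thm:garbage} can be removed. Second, we have optimized only the number of queries, and it would be useful to know how much memory the speedup requires. Third, one can ask how many purified queries generate $k$ copies of a density operator. Our slots are indexed by a known eigenbasis, so the construction does not directly apply.

\section*{Declaration of AI Use}

This paper was written by an AI system. Its proofs have not been checked by a human referee.

\begin{thebibliography}{CGLWW26}

\bibitem[AGSV20]{AGSV20} B.~Axelrod, S.~Garg, V.~Sharan, and G.~Valiant. Sample amplification: Increasing dataset size even when learning is impossible. In \emph{ICML}, 2020.

\bibitem[Amb02]{Amb02} A.~Ambainis. Quantum lower bounds by quantum arguments. \emph{J. Comput. Syst. Sci.}, 64(4):750--767, 2002.

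\bibitem[AMRR11]{AMRR11} A.~Ambainis, L.~Magnin, M.~Roetteler, and J.~Roland. Symmetry-assisted adversaries for quantum state generation. In \emph{CCC}, 2011.

\bibitem[vA21]{vA21} J.~van Apeldoorn. Quantum probability oracles \& multidimensional amplitude estimation. In \emph{TQC}, 2021.

\bibitem[BBC+01]{BBC01} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM}, 48(4):778--797, 2001.

\bibitem[Bel19]{Bel19} A.~Belovs. Quantum algorithms for classical probability distributions. In \emph{ESA}, 2019.

\bibitem[BGY26]{BGY26} J.~Bao, M.~Gao, and P.~Yao. Optimal quantum junta testing. arXiv:2609.37926, 2026.

\bibitem[BHMT02]{BHMT02} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.}, 305:53--74, 2002.

\bibitem[CGLWW26]{CGLWW26} K.~Chen, M.~Gao, T.~Li, Q.~Wang, and X.~Wang. Quantum multi-level estimation of functionals of discrete distributions. In \emph{ICALP}, 2026. arXiv:2605.03685.

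\bibitem[CYH15]{CYH15} G.~Chiribella, Y.~Yang, and C.~Huang. Universal superreplication of unitary gates. \emph{Phys. Rev. Lett.}, 114:120504, 2015.

\bibitem[DSS15]{DSS15} W.~D\"ur, P.~Sekatski, and M.~Skotiniotis. Deterministic superreplication of one-parameter unitary transformations. \emph{Phys. Rev. Lett.}, 114:120503, 2015.

\bibitem[GSLW19]{GSLW19} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe. Quantum singular value transformation and beyond: Exponential improvements for quantum matrix arithmetics. In \emph{STOC}, 2019.

\bibitem[GXL26]{GXL26} C.~Gao, Z.~Xiong, and L.~Li. Quantum Tsallis entropy estimation: Near-optimal bounds and high-precision improvements. arXiv:2610.22983, 2026.

\bibitem[Ham22]{Ham22} Y.~Hamoudi. Preparing many copies of a quantum state in the black-box model. \emph{Phys. Rev. A}, 105:062440, 2022.

\bibitem[JLS18]{JLS18} Z.~Ji, Y.-K. Liu, and F.~Song. Pseudorandom quantum states. In \emph{CRYPTO}, 2018.

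\bibitem[Jor05]{Jor05} S.~P. Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Phys. Rev. Lett.}, 95:050501, 2005.

\bibitem[JVHW15]{JVHW15} J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inf. Theory}, 61(5):2835--2885, 2015.

\bibitem[KMSS26]{KMSS26} C.~Kayal, F.~Magniez, S.~Sen, and D.~Szab\'o. Quantum query lower bounds from classical moment matching. arXiv:2611.05117, 2026.

\bibitem[LC19]{LC19} G.~H. Low and I.~L. Chuang. Hamiltonian simulation by qubitization. \emph{Quantum}, 3:163, 2019.

\bibitem[LR20]{LR20} N.~Lindzey and A.~Rosmanis. A tight lower bound for non-coherent index erasure. In \emph{ITCS}, 2020.

\bibitem[NR76]{NR76} D.~J. Newman and T.~J. Rivlin. Approximation of monomials by lower degree polynomials. \emph{Aequationes Math.}, 14:451--455, 1976.

\bibitem[TWZ25]{TWZ25} E.~Tang, J.~Wright, and M.~Zhandry. Conjugate queries can help. arXiv:2510.07622, 2025.

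\bibitem[WZ25]{WZ25} Q.~Wang and Z.~Zhang. Quantum lower bounds by sample-to-query lifting. \emph{SIAM J. Comput.}, 2025.

\bibitem[XGWL26]{XGWL26} Z.~Xiong, C.~Gao, Q.~Wang, and L.~Li. Towards quantum query-optimal R\'enyi entropy estimation. arXiv:2610.19936, 2026.

\bibitem[Zha19]{Zha19} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In \emph{CRYPTO}, 2019.

\end{thebibliography}

\end{document}
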